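\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{{\bf x}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\Pw}{{\mathcal P}_2(\R^d)}
\newcommand{\dk}{{\bf d}_1}
\newcommand{\dive}{{\rm div}}
\newcommand{\ds}{\displaystyle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}

\begin{document}

\title{A short proof of the mean field limit for games with a major player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cardaliaguet, Cirant and Porretta proved that the Nash system of a game with one major and $N$ minor players converges to a system of master equations, with an error of order $1/N$ weighted by a first moment. Their setting is that of globally Lipschitz Hamiltonians with Lipschitz gradients and of a classical solution of the master equations, the derivatives in the measure being bounded. We give a short deterministic proof of the same estimate. It consists of one application of the scalar maximum principle to a weighted sum of squared errors.
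\end{abstract}

\section*{Introduction}

This note is devoted to an elementary proof of the convergence theorem of \cite{CCP} for mean field games with a major player. In these games a large population of small agents faces one agent whose influence does not vanish as the population grows.

The model goes back to Huang \cite{H10}. Its Nash equilibria were studied by probabilistic methods by Carmona and Zhu \cite{CZ16} (see also \cite{CD}), and the corresponding master equations are due to Lasry and Lions \cite{LL18}. We take a solution of these equations as given. For its construction we refer to \cite{CCPsplit} in short time, and to \cite{DM25} on arbitrary horizons under monotonicity and a sufficiently strong noise for the major player; a weaker notion of solution is developed in \cite{M26}.

Let us write the two systems to be compared. For $N\geq 2$ and $\bx=(x_0,\dots,x_N)\in\R^{d_0}\times(\R^d)^N$, set
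$$
m^N_\bx=\frac1N\sum_{j=1}^N\delta_{x_j},\qquad m^{N,i}_\bx=\frac1{N-1}\sum_{j\notin\{0,i\}}\delta_{x_j}\quad (i=1,\dots,N).
$$
The value $u^{N,0}$ of the major player and the values $u^{N,1},\dots,u^{N,N}$ of the minor ones solve, for $t\in(0,T)$, the Nash system
\begin{equation}\label{Nash}
\left\{\begin{array}{l}
\ds -\partial_t u^{N,0}-\sum_{j=0}^N \Delta_{x_j} u^{N,0} + H^0(x_0,D_{x_0}u^{N,0}, m^{N}_\bx)\\
\ds \qquad+ \sum_{j =1}^N D_{x_j}u^{N,0}\cdot D_pH(x_j,x_0, D_{x_j}u^{N,j}, m^{N, j}_\bx)=0, \\
\ds -\partial_t u^{N,i}-\sum_{j=0}^N \Delta_{x_j} u^{N,i} + H(x_i,x_0,D_{x_i}u^{N,i}, m^{N,i}_\bx)
+ D_{x_0}u^{N,i} \cdot D_pH^0(x_0,D_{x_0}u^{N,0}, m^{N}_\bx)\\
\ds \qquad + \sum_{j\notin\{0,i\}} D_{x_j}u^{N,i}\cdot D_pH(x_j,x_0, D_{x_j}u^{N,j}, m^{N, j}_\bx)=0, \\[4mm]
u^{N,0}(T,\bx)= G^0(x_0,m^{N}_\bx), \qquad u^{N,i}(T,\bx)= G(x_i,x_0,m^{N,i}_\bx).
\end{array}\right.
\end{equation}
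The limit problem, whose unknowns are $U^0(t,x_0,m)$ and $U(t,x,x_0,m)$ with $m\in\Pw$, is
\begin{equation}\label{Master}
\left\{\begin{array}{l}
\ds -\partial_t U^{0}-\Delta_{x_0} U^0+ H^0(x_0,D_{x_0}U^{0}, m) -\int_{\R^d} \dive_yD_m U^0(t,x_0,m,y)\,m(dy)\\[3mm]
\ds \qquad + \int_{\R^d} D_mU^0(t,x_0,m,y)\cdot D_pH(y,x_0, D_{x}U(t,y,x_0,m), m)\,m(dy)=0, \\[3mm]
\ds -\partial_t U- \Delta_{x} U-\Delta_{x_0}U+ H(x,x_0,D_{x}U, m) -\int_{\R^d} \dive_y D_mU(t,x,x_0,m,y)\,m(dy)\\[3mm]
\ds \qquad + D_{x_0}U \cdot D_pH^0(x_0,D_{x_0}U^0(t,x_0,m), m)\\[1mm]
\ds \qquad + \int_{\R^d} D_m U(t,x,x_0,m,y)\cdot D_pH(y,x_0, D_{x}U(t,y,x_0,m), m)\,m(dy)=0, \\[3mm]
U^{0}(T,x_0,m)= G^0(x_0,m), \qquad U(T,x, x_0,m)= G(x,x_0,m).
\end{array}\right.
\end{equation}
Under the Lipschitz and regularity conditions recalled in Section \ref{sec.not}, Theorem 3.1 of \cite{CCP} bounds the distance between the two solutions by $CN^{-1}(1+N^{-1}\sum_{i\geq1}|x_i|)$. This is Theorem \ref{theo.limit} below.

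The proof in \cite{CCP} adapts the method of Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, which is also used in \cite{CD,DLR}. The squared errors are expanded by It\^o's formula along equilibrium trajectories with random initial positions, first for the major player and then for the minor ones. A first Gronwall argument controls the errors and their integrated gradients on average over the minor players. These gradient bounds are put back into the inequality of each minor player, and a second Gronwall argument gives the individual estimate.

Our observation is that the estimate closes at once, and pointwise, if the player under study is given the same weight as the major player and as the whole crowd. Namely, if $w^i$ is the error of player $i$ and $k$ is a fixed minor player, then
$$
(w^0)^2+(w^k)^2+\frac1N\sum_{j=1}^N(w^j)^2
$$
is a subsolution of a scalar linear equation with a small source, and it suffices to compare it with an explicit barrier. No stochastic process, no preliminary averaged estimate and no gradient estimate is needed. We also evaluate $U^0$ and $U$ at the same measure $m^N_\bx$ for all the players, so that a single computation covers the major and the minor ones.

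Several ingredients are borrowed. From \cite{CDLL,CCP} we keep the two basic ideas: the solution of \eqref{Master} almost solves \eqref{Nash}, and squaring the error produces a dissipation which absorbs the gradient terms. The projection on the full empirical measure is used, without a major player, by Delarue, Lacker and Ramanan \cite{DLR}. Applying the maximum principle to the length of the solution of a system with first order coupling is a classical device: see for instance \cite{Z94}. Finally, Cirant and Redaelli \cite{CR24} estimate the derivatives of semimonotone Nash systems by doubling of variables and Bernstein's method, and they use on the state space a norm with weight $1$ for one player and $1/N$ for the others. To our knowledge, the convergence estimate had not been reduced to a single scalar comparison before.

\section{Notation and assumptions}\label{sec.not}

We write $\Pw$ for the Wasserstein space of probability measures on $\R^d$ with a finite second moment, and $\dk(m,m')$ for the infimum of $\int|x-y|\,\pi(dx,dy)$ over the couplings $\pi$ of $m$ and $m'$.

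Derivatives in the measure are those of \cite[Section 1]{CCP}. A map $F:\Pw\to\R$ is $C^1$ if
\begin{equation}\label{flat}
F(m')-F(m)=\int_0^1\!\!\int_{\R^d}\frac{\delta F}{\delta m}((1-s)m+sm',y)\,(m'-m)(dy)\,ds\qquad\forall m,m'\in\Pw
\end{equation}
for some continuous and \emph{bounded} function $\frac{\delta F}{\delta m}$. One then sets $D_mF(m,y)=D_y\frac{\delta F}{\delta m}(m,y)$, and $D^2_{mm}F(m,y,y')$ is obtained by applying $D_m$ to $D_mF(\cdot,y)$. When $F$ depends on further variables, continuity is joint and bounds are uniform in these variables.

We retain two of the assumptions of \cite{CCP} on the Hamiltonians; convexity is not needed.
\begin{itemize}
\item[(A1)] $H^0$, $D_pH^0$, $H$ and $D_pH$ are globally Lipschitz continuous, the distance between measures being $\dk$.
\item[(A2)] $H$ is $C^1$ with respect to the measure.
\end{itemize}
The meaning of ``classical solution'' is left implicit in \cite{CCP}, so we spell it out. We say that a function of the space variable $\xi$ has \emph{admissible growth} if its absolute value is at most $Ae^{A|\xi|^2}$ for some $A>0$, uniformly in its other arguments.

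\begin{Definition}\label{def}
A solution of \eqref{Nash} is classical if each $u^{N,i}$ is continuous for $t\in[0,T]$, of class $C^{1,2}$ for $t\in(0,T)$, and has admissible growth, with a constant $A$ which may depend on $N$.

A solution of \eqref{Master} is classical if $U^0$ and $U$ are continuous, $C^1$ in $m$ and of admissible growth for $t\in[0,T]$; if they have, for $t\in(0,T)$, continuous derivatives of order one in time and up to order two in space and measure (including $D_yD_m$); and if
\begin{equation}\label{bounds}
D_mU^0,\quad D^2_{mm}U^0,\quad D_{x_0}U,\quad D_mU,\quad D_xD_mU,\quad D^2_{mm}U\quad\mbox{are bounded.}
\end{equation}
\end{Definition}

All the bounds in \eqref{bounds} are used in the proof of \cite{CCP}, the one on $D_xD_mU$ in the form of the Lipschitz continuity of $D_xU$ in $m$. We check in Section \ref{sec.comments} that neither the growth restriction nor the boundedness in the definition of $C^1$ can simply be removed.

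Our only tool is the usual maximum principle in the whole space (see \cite[Chapter 2]{F64}). We recall its proof for completeness.

\begin{Lemma}\label{lem.max}
Let $\cL=-\partial_t-\Delta+b\cdot D$, where $b:(0,T)\times\R^n\to\R^n$ is bounded. Let $z$ be continuous on $[0,T]\times\R^n$, of class $C^{1,2}$ for $t\in(0,T)$ and of admissible growth. If $\cL z\leq0$ and $z(T,\cdot)\leq0$, then $z\leq0$.
\end{Lemma}

\begin{proof}
Let $g=2A+\kappa(T-t)$ and $\chi=e^{g(1+|\xi|^2)}$. If $\kappa$ is large in terms of $A$, $n$ and $\|b\|_\infty$, then
$$
\cL\chi=\big(\kappa(1+|\xi|^2)-2ng-4g^2|\xi|^2+2g\,b\cdot\xi\big)\chi>0\qquad\mbox{for } T-t\leq A/\kappa.
$$
Take $\epsilon>0$ and $\tau\in(0,T)$ with $T-\tau\leq A/\kappa$. On $[\tau,T]\times\R^n$ the function $z-\epsilon\chi$ tends to $-\infty$ at infinity, so it has a maximum. Since $\cL(z-\epsilon\chi)<0$, this maximum is reached at $t=T$ and is thus negative. We let $\epsilon\to0$, repeat the argument finitely many times, and reach $t=0$ by continuity.
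\end{proof}

\section{The mean field limit}

\begin{Theorem}[{\cite[Theorem 3.1]{CCP}}]\label{theo.limit}
Assume (A1) and (A2). Let $(u^{N,i})$ and $(U^0,U)$ be classical solutions of \eqref{Nash} and \eqref{Master} in the sense of Definition \ref{def}. Then, for all $N\geq2$, $t\in[0,T]$ and $\bx\in\R^{d_0}\times(\R^d)^N$,
$$
\left| u^{N,0}(t,\bx)- U^0(t, x_0, m^N_\bx) \right| +
\sup_{i=1,\dots, N} \left| u^{N,i}(t,\bx) - U(t, x_i,x_0, m^{N,i}_\bx)\right| \leq \frac CN \Big(1+ \frac{1}{N}\sum_{i=1}^N |x_i|\Big),
$$
where $C$ does not depend on $N$, $t$ or $\bx$.
\end{Theorem}

More precisely, $C$ denotes here and below a constant depending only on $T$, the dimensions, the Lipschitz constants in (A1), and the bounds on $\frac{\delta H}{\delta m}$, $\frac{\delta U}{\delta m}$ and the derivatives in \eqref{bounds}.

\begin{proof}
We write $u^i=u^{N,i}$, $m=m^0=m^N_\bx$ and $m^i=m^{N,i}_\bx$ for $i\geq1$. Since $m-m^i=\frac1N(\delta_{x_i}-m^i)$ for $i\geq 1$, formula \eqref{flat} gives, for any $C^1$ map $F$,
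\begin{equation}\label{oneatom}
|F(m)-F(m^i)|\leq\frac2N\Big\|\frac{\delta F}{\delta m}\Big\|_\infty .
\end{equation}
Let
$$
v^0=U^0(t,x_0,m),\qquad v^i=U(t,x_i,x_0,m)\quad(i\geq1),\qquad w^i=u^i-v^i\quad(i\geq0),
$$
and
$$
\rho(\bx)=\frac1N\sum_{j=1}^N\sqrt{1+|x_j|^2},\qquad\mbox{so that}\qquad 1\leq\rho\leq1+\frac1N\sum_{j=1}^N|x_j|.
$$
By \eqref{oneatom} applied to $U$, we have $|w^i(T,\cdot)|\leq C/N$, and it is enough to prove that $|w^i|\leq C\rho/N$ for all $i$.

We abbreviate $H^0(p,\mu)=H^0(x_0,p,\mu)$ and $H^j(p,\mu)=H(x_j,x_0,p,\mu)$ for $j\geq1$. With $D$ and $\Delta$ acting on the whole variable $\bx$, consider the linear operator
$$
\cL=-\partial_t-\Delta+\sum_{j=0}^Nb^j\cdot D_{x_j},\qquad\mbox{where}\quad b^j=D_pH^j(D_{x_j}u^j,m^j).
$$
Note that $|b^j|\leq C$ by (A1), and that
\begin{equation}\label{square}
\cL(f^2)=2f\,\cL f-2|Df|^2.
\end{equation}
Subtracting the two systems yields the following inequality, which is checked after the present proof.

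\begin{Lemma}\label{lem.w}
For $i=0,\dots,N$, the function $w^i$ is of class $C^{1,2}$ for $t\in(0,T)$, and
$$
|\cL w^i|\leq C\Big(|Dw^i|+|Dw^0|+\frac1N\sum_{j=1}^N|Dw^j|+\frac\rho N\Big).
$$
\end{Lemma}

Fix $k\in\{1,\dots,N\}$. On families $f=(f^0,\dots,f^N)$ of numbers or of vectors, we use the Euclidean norm
$$
\|f\|^2=|f^0|^2+|f^k|^2+\frac1N\sum_{j=1}^N|f^j|^2 .
$$
The second and third terms in Lemma \ref{lem.w} are each at most $\|Dw\|$, and the weights in the norm add up to $3$. Hence $\|\cL w\|\leq C(\|Dw\|+\rho/N)$. By \eqref{square} and the Cauchy--Schwarz and Young inequalities,
\begin{equation}\label{key}
\cL\big(\|w\|^2\big)\leq2\|w\|\,\|\cL w\|-2\|Dw\|^2\leq C\|w\|^2+\frac{\rho^2}{N^2}.
\end{equation}

The weight $\rho$ does not depend on $(t,x_0)$ and satisfies $|D_{x_j}\rho|\leq1/N$ and $\Delta_{x_j}\rho\leq d/N$ for $j\geq1$. Thus $\cL\rho\geq-C$ and $|D\rho|\leq1$. In view of \eqref{square} and \eqref{key}, we can choose $K\geq1$, independent of $N$ and $k$, such that $\Phi=N^2\|w\|^2$ and $\rho^2$ satisfy
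$$
\cL\Phi\leq K\Phi+\rho^2,\qquad\Phi(T,\cdot)\leq K,\qquad\cL(\rho^2)\geq-K\rho^2 .
$$
Then the function
$$
z=e^{-K(T-t)}\Phi-Ke^{(K+1)(T-t)}\rho^2
$$
has admissible growth, with $z(T,\cdot)\leq0$ and $\cL z\leq\rho^2-K\rho^2\leq0$. Lemma \ref{lem.max} gives $z\leq0$, and so
$$
(w^0)^2+(w^k)^2\leq Ke^{(2K+1)T}\,\frac{\rho^2}{N^2}.
$$
As $k$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.w}]
Moving $x_j$ to $x_j+\xi$ adds $\frac1N(\delta_{x_j+\xi}-\delta_{x_j})$ to $m$. When $D_mF$ is continuous, \eqref{flat} therefore gives the standard chain rule (see also \cite[Proposition 2.1]{DLR})
$$
D_{x_j}\big[F(m^N_\bx)\big]=\frac1ND_mF(m^N_\bx,x_j)\qquad(j\geq1).
$$
Used twice, it shows that the $v^i$ are $C^{1,2}$ and provides their derivatives. Below, derivatives of $U^0$ are evaluated at $(t,x_0,m)$ and, for $i\geq1$, derivatives of $U^i$ stand for those of $U$ at $(t,x_i,x_0,m)$. Let $p^0=D_{x_0}U^0$ and $p^i=D_xU^i$ for $i\geq1$. Then $D_{x_j}v^i={\bf 1}_{i=j}\,p^i+a^{ij}$, where
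$$
a^{00}=0,\qquad a^{i0}=D_{x_0}U^i\quad(i\geq1),\qquad a^{ij}=\frac1ND_mU^i(x_j)\quad(i\geq0,\ j\geq1),
$$
and
\begin{align*}
\Delta v^i={}&\Delta_{x_0}U^i+{\bf 1}_{i\geq1}\,\Delta_xU^i+\int_{\R^d}\dive_yD_mU^i(y)\,m(dy)\\
&+\frac1{N^2}\sum_{j=1}^N{\rm Tr}\,D^2_{mm}U^i(x_j,x_j)+{\bf 1}_{i\geq1}\,\frac2N\,\dive_xD_mU^i(x_i).
\end{align*}
Call $r^i$ the second line. By \eqref{bounds}, we have $|r^i|\leq C/N$, $|a^{i0}|\leq C$ and $|a^{ij}|\leq C/N$ for $j\geq1$.

With $q^j=D_{x_j}u^j$ and $\beta^j=D_pH^j(p^j,m)$, system \eqref{Nash} and system \eqref{Master} at the measure $m$ read, for $i=0,\dots,N$,
\begin{align*}
\cL u^i&=b^i\cdot q^i-H^i(q^i,m^i),\\
\cL v^i&=b^i\cdot p^i-H^i(p^i,m)+\sum_{j=0}^N(b^j-\beta^j)\cdot a^{ij}-r^i .
\end{align*}
We estimate the difference of the right-hand sides. For every $j\geq0$,
$$
|q^j-p^j|=|D_{x_j}w^j+a^{jj}|\leq|Dw^j|+C/N .
$$
Moreover $|H^i(p^i,m^i)-H^i(p^i,m)|\leq C/N$: this is trivial for $i=0$, and follows from (A2) and \eqref{oneatom} for $i\geq1$. So, by (A1),
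$$
|\cL w^i|\leq C\Big(|Dw^i|+\frac1N+|b^0-\beta^0|+\frac1N\sum_{j=1}^N|b^j-\beta^j|\Big)
$$
and
\begin{equation}\label{drift}
|b^j-\beta^j|\leq C\Big(|Dw^j|+\frac1N+\dk(m^j,m)\Big).
\end{equation}
The distance in \eqref{drift} vanishes for $j=0$. For $j\geq1$, one obtains $m$ from $m^j$ by moving a fraction $1/N$ of each atom to $x_j$, so that
$$
\frac1N\sum_{j=1}^N\dk(m^j,m)\leq\frac1{N^2(N-1)}\sum_{j=1}^N\sum_{l\notin\{0,j\}}|x_j-x_l|\leq\frac{2\rho}N .
$$
The last three inequalities prove the lemma.
\end{proof}

\section{Role of the assumptions}\label{sec.comments}

We end with some comments, on which the above proof does not depend.

Assumption (A2) is only used at the momenta $p^i=D_xU^i$. If $D_xU$ is bounded, it is thus enough to bound $\frac{\delta H}{\delta m}$ for $p$ in bounded sets, as is done in \cite{CCPsplit}. The first moment enters only through \eqref{drift}. If $D_pH$ is also $C^1$ in $m$, then \eqref{oneatom} allows us to replace $\dk(m^j,m)$ there by $1/N$, and the same proof with $\rho\equiv1$ gives the uniform bound $C/N$.

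In the two examples below, $d=d_0=1$ and $h(p)=\sqrt{1+p^2}-1$.

Some growth restriction on $u^{N,i}$ is necessary. Take $H^0=H=h(p)$ and $G^0=G=0$, so that $U^0=U=0$ solves \eqref{Master}. If $\theta$ is Tychonoff's nonzero solution of the heat equation with zero initial datum \cite{T35}, then $u^{N,0}=0$ and $u^{N,i}=\theta(T-t,x_0)$ solve \eqref{Nash} for every $N$.

The boundedness of $\frac{\delta}{\delta m}$, which belongs to the definition of $C^1$ in \cite{CCP}, also matters: bounds in terms of $\dk$ alone do not suffice. Let $\bar m=\int y\,m(dy)$ and
$$
H^0=h(p-\bar m)-h(\bar m),\qquad H=h(p),\qquad G^0=0,\qquad G=x_0 .
$$
Then $U^0=0$ and $U=x_0+(T-t)h'(\bar m)$ solve \eqref{Master}, and all our hypotheses hold except that $\frac{\delta U}{\delta m}$ is unbounded. System \eqref{Nash} is solved by $u^{N,0}=0$ and $u^{N,i}=x_0+f(t,\frac1N\sum_{j\geq1}x_j)$, where
$$
-\partial_tf-\frac1N\partial^2_{ss}f+\psi(\partial_sf)=h'(s),\qquad f(T,\cdot)=0,\qquad
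\psi(q)=h\Big(\frac qN\Big)+\frac{N-1}N\,q\,h'\Big(\frac qN\Big).
$$
Since $\psi$ is smooth and Lipschitz, this semilinear heat equation has a bounded classical solution. Since $0\leq\psi(q)\leq q^2/N$, the functions $(T-t)(h'(s)\pm C/N)$ are a supersolution and a subsolution, whence $f=(T-t)h'(s)+O(1/N)$. At $t=0$, $x_1=N$ and $x_2=\dots=x_N=0$, we find
$$
u^{N,1}(0,\bx)-U(0,x_1,x_0,m^{N,1}_\bx)=\frac T{\sqrt2}+O\Big(\frac1N\Big),\qquad\mbox{while}\qquad\frac1N\sum_{i=1}^N|x_i|=1 .
$$
The reason is that the drift of the major player depends on $m^N_\bx$, and that $\dk(m^N_\bx,m^{N,i}_\bx)$ is of order $\rho/N$ only on average over $i$. Our choice of $v^i$ avoids comparing this drift at the two measures, and \eqref{oneatom} is then used to return to $m^{N,i}_\bx$.

\end{document}
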